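\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,enumitem,tcolorbox,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
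\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asump}{Assumption}

\title{Specialization from Client Drift: Local Joint Gating-Expert Training Beats Statistical Queries on Pooled Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can decentralization make a Mixture-of-Experts (MoE) easier to train? We prove that it can, even when the differences between clients are unrelated to the task. In our setting, pooled inputs are standard Gaussian in $\R^d$, client means are isotropic Gaussian vectors, and all clients share one arbitrary labeling rule with a bounded eighth moment. We run \texttt{FedAvg} on a softmax MoE with two local joint steps and four examples per client, using a small initialization, separate step sizes for gate and experts, and a free intercept per minibatch. We then freeze the gate and refit the experts. For any fixed shift strength, any fixed number $R$ of joint rounds and large $d$, the expected squared loss exceeds that of the best top-1 MoE with $m$ bounded-norm linear experts by at most $\eps$. This takes $Q$ experts and $Qd^{1+1/R}$ examples, where $Q=\exp(\mathrm{poly}(m/\eps))$. If the labels come from such an MoE with separated experts, a top-1 version of the gate approximately refines its partition. In contrast, statistical query learners on the pooled distribution need tolerance $d^{-\Omega(m)}$ or $\exp(d^{\Omega(1)})$ queries. For one family with $m=d^{\Omega(1)}$, the gap becomes polynomial versus $\exp(d^{\Omega(1)})$, under strong mean shifts or under Dirichlet skew across the teacher's cells.
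\end{abstract}

\begin{tcolorbox}[colback=blue!5!gray!10,colframe=blue!20!gray!30,arc=10pt]
\begin{center}\textbf{Paper Meta-Analysis Card of ``Specialization from Client Drift''}\end{center}
\textbf{Research genesis:} Farhat et al.\ \cite{farhat} suggest that heterogeneous clients help experts specialize. Their experiments involve clients, but their theorem concerns a single distribution. We ask whether clients can be proved to help.

\medskip
\textbf{Thought process:} One gradient of the squared loss is affine in the labels. Two consecutive joint steps multiply the labels of examples held by the same client. Averaging over clients keeps these products, whereas averaging single-example statistics never forms them.

\medskip
\textbf{Methodology:} We show that \texttt{FedAvg} runs a power method on the gate. Under mean shifts, its matrix is the gradient outer product of the smoothed target. We then show that the resulting gate supports accurate experts.

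\medskip
\textbf{What remains open:} A general guarantee with $\mathrm{poly}(m)$ experts, anisotropic clients, and initialization at standard scale.

\medskip
\textbf{Limitations:} Pooled inputs are Gaussian, training has two phases, and the constants are very large. The lower bound is for statistical queries.

\medskip
\textbf{Theoretical implications:} Client drift can be the part of the update that finds the router.
\end{tcolorbox}

\section{Introduction}

An MoE \cite{jacobs} divides the input space with a gating function and fits a simple expert to each region. Its training is circular, since the gate learns only from differences between experts, and the experts differ only as far as the gate separates their data. Existing guarantees break the circle through favorable structure. They assume clustered inputs \cite{chen,kawata,candocia}, or orthogonality conditions on the teacher \cite{makkuva,liao}.

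Farhat et al.\ \cite{farhat} propose another source of structure. They analyze a top-1 teacher with linear experts and Gaussian inputs, for which they show that fitting the experts under a random router and then fitting the router leaves constant loss. They then build \texttt{DDOME}, in which clients update the gate and the experts together and the server averages the results by \texttt{FedAvg} \cite{mcmahan}. From its performance they infer that differences between clients can drive specialization.

Federated optimization mostly takes the opposite view. Local steps on heterogeneous data cause \emph{client drift}, an error that weakens convergence guarantees \cite{woodworth} and that methods such as \texttt{Scaffold} \cite{scaffold} remove. Gradient descent on the pooled data serves as the ideal. This raises our question: \textit{``Can local joint training on heterogeneous clients learn an MoE that is out of reach for training on the pooled distribution?''}

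\textbf{Main hypothesis and our contributions.}
Our hypothesis is that drift carries information about the router, even when clients differ only by random shifts that are independent of the task. For Gaussian pooled inputs in high dimension, and the two-phase procedure of Section~\ref{sec:system}, we establish the following.
\begin{itemize}[leftmargin=*]
\item On the pooled distribution, learning a top-1 MoE with $m$ linear experts by statistical queries requires tolerance $d^{-\Omega(m)}$ or exponentially many queries in a power of $d$ (Theorem~\ref{thm:lower}). This adapts a known construction and serves as our baseline.
\item \emph{Our main result:} under isotropic mean shifts of any fixed strength, $R$ rounds of \texttt{FedAvg} and a convex fit of the experts match the best such MoE up to $\eps$, using $\exp(\mathrm{poly}(m/\eps))\,d^{1+1/R}$ examples. The labels need only a bounded eighth moment (Theorem~\ref{thm:main}).
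\item If a teacher with separated experts generates the labels, the learned top-1 cells approximately refine its cells (Theorem~\ref{thm:special}). No anchor clients or pretrained model are used.
\item On the hard family with $m=d^{\Omega(1)}$, our procedure has polynomial cost under strong shifts and under Dirichlet skew (Theorem~\ref{thm:exp}).
\end{itemize}

\section{Background}

\textbf{Notation.}
Bold letters denote vectors and matrices. We write $\norm{\cdot}$ for the Euclidean, operator or $L^2$ norm, as appropriate, and $\PP_U$ for the projection onto a subspace $U$. The orthonormal Hermite polynomials are $h_\alpha$, and $\hat y_\alpha=\E[y\,h_\alpha(\x)]$. Positive constants $C,c$ may change between lines. They are absolute unless stated otherwise, and $C_R,c_R$ depend only on $R$.

\textbf{Problem formulation.}
A client $s$ is drawn from a population and holds i.i.d.\ examples from its own law $\cD_s$. The pooled law is $\cD=\E_s\cD_s$. The goal is a single predictor with small $\cL(f)=\E_{\cD}(f(\x)-y)^2$.

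\begin{asump}\label{as:data}
Under $\cD$, we have $\x\sim\cN(\bm 0,\I_d)$ and $\E y^8\le 1$.
\end{asump}

Our main population consists of \emph{$\rho$-shifted clients}, for $\rho\in(0,1)$:
\[
\bmu_s\sim\cN(\bm 0,\rho\I_d),\qquad \x\mid s\sim\cN(\bmu_s,(1-\rho)\I_d).
\]
The law of $y$ given $\x$ is the same for all clients. The joint law of clients and inputs therefore says nothing about the task.

Let $\cM_m$ be the class of top-1 MoEs
\[
f^\star(\x)=\w_{j^\star(\x)}^{\star\top}\x+c^\star_{j^\star(\x)},\qquad
j^\star(\x)=\argmax_{j\in[m]}\big(\vv_j^{\star\top}\x+b_j^\star\big),\qquad
\|\w_j^\star\|^2+(c_j^\star)^2\le1,
\]
with ties broken by index. The router is arbitrary, so $\cM_m$ contains the orthonormal teachers of \cite{farhat}. Let $\cP_{k,K}$ be the class of polynomials of degree at most $K$ in $k$ linear forms of $\x$.

\textbf{Training on the pooled distribution.}
A \emph{statistical query} (SQ) learner \cite{kearns} adaptively chooses functions $\phi$ and receives $\E_\cD\phi(\x,y)$ up to an adversarial error $\tau$, the tolerance. We allow queries with $|\phi|\le1$ and queries $y\psi(\x)$ with $\norm{\psi}\le1$. This is the usual model for methods that use averaged gradients, with any architecture. Tolerance $\tau$ corresponds to an average of about $\tau^{-2}$ examples.

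\section{The Limits of Training on Pooled Data}\label{sec:theory}

Let $m\ge4$ be even, and let $\Th=[\bm\theta_1,\bm\theta_2]$ have orthonormal columns orthogonal to $\e_d$. The \emph{sector teacher} has no biases, noiseless labels, and
\[
\vv_j^\star=\cos\tfrac{2\pi j}{m}\,\bm\theta_1+\sin\tfrac{2\pi j}{m}\,\bm\theta_2,\qquad \w_j^\star=\tfrac{(-1)^j}{2}\,\e_d .
\]
Its cells $\mathcal C_1,\dots,\mathcal C_m$ are equal sectors of a hidden plane. It satisfies Assumption~\ref{as:data}, and the zero predictor has loss $1/4$.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large and let $4\le m\le d^{1/4}$ be even. Consider any SQ learner that makes at most $\exp(d^{1/3})$ queries of tolerance $d^{-m/20}$. For some sector teacher and some valid oracle, its output has loss at least $1/5$ with probability at least $0.99$.
\end{theorem}

\textbf{Remarks:} Hiding an alternating pattern in a random plane is an idea of Diakonikolas et al.\ \cite{dkkz}. Appendix~\ref{app:lower} gives the proof for MoEs.

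Heterogeneity does not by itself avoid this bound. Suppose a $\rho$-shifted client with inputs $\mathbf X$ sends a message $\psi_0(\mathbf X)+\sum_i y_i\psi_i(\mathbf X)$ that is affine in its labels. The mean message is a known constant plus $\E_\cD[y\psi(\x)]$, where $\psi(\x)=\sum_i\E[\psi_i(\mathbf X)\mid\x_i=\x]$ is also known. Up to scaling, each coordinate is therefore a statistical query. Under squared loss, this covers one local step on all parameters. It also covers any number of local gradient steps on linear experts under a frozen gate. We next show that two local steps on gate and experts together go further.

\section{Overview of the Training Procedure}\label{sec:system}

\textbf{System components.}
The student is a softmax MoE with $M$ linear experts,
\[
f(\x)=\sum_{j=1}^M\pi_j(\x)\,\w_j^\top\x,\qquad \bm\pi(\x)=\texttt{Softmax}(\vv_1^\top\x,\dots,\vv_M^\top\x).
\]

\textbf{Client-side.}
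A client takes two gradient steps, each on a new minibatch of two examples. It uses the squared loss with a free intercept. Writing $\Delta$ for the difference between the two examples,
\begin{equation}\label{eq:loss}
\ell=\min_{c\in\R}\ \tfrac12\sum_{i=1}^2\big(f(\x_i)+c-y_i\big)^2=\tfrac14(\Delta f-\Delta y)^2 .
\end{equation}

\textbf{Server-side.}
The server averages all parameters. After $R$ rounds it rescales and freezes the gate, and refits the experts with intercepts. Large initial steps followed by a convex fit are a standard design in feature learning theory \cite{dls}.

\begin{algorithm}[h]
\caption{\texttt{FedAvg} with two local joint steps, followed by expert fitting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $M\ge2$ experts, $R$ rounds, $n$ clients per round, scales $\sigma,\kappa>0$.
\STATE \textbf{Initialization:} $\vv_j=\sigma\g_j$ with independent $\g_j\sim\cN(\bm0,\I_d)$, and $\w_j=\bm0$.
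\FOR{$t=1,\dots,R$}
\STATE Send the model to $n$ new clients.
\STATE Each takes two gradient steps on \eqref{eq:loss}, with step size $d^2M/\sigma$ for the $\vv_j$ and $d^2M\sigma$ for the $\w_j$.
\STATE Average the $n$ returned models.
\ENDFOR
\STATE \textbf{Freeze the gate} in one of two forms:
\STATE \quad \emph{soft:} $\bm\pi(\x)=\texttt{Softmax}\big((\vv_j^\top\x/\kappa)_j\big)$;
\STATE \quad \emph{top-1:} $\bm\pi(\x)=\e_{J(\x)}$, where $J(\x)=\argmax_j\big(\vv_j^\top\x-\norm{\vv_j}^2/2\kappa\big)$.
\STATE \textbf{Fit the experts:} starting from zero, run $M^6d$ SGD steps of size $1/(M^3d)$ on $\big(\sum_j\pi_j(\x)(\w_j^\top\x+c_j)-y\big)^2$. Each step uses one example from a new client and projects onto the ball $\mathcal B=\{\sum_j(\norm{\w_j}^2+c_j^2)\le M^2\}$.
\STATE \textbf{Return} the model $\hat f$ given by the average iterate.
\end{algorithmic}
\end{algorithm}

\textbf{The gating function mechanics.}
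To each minibatch associate $\HH=\frac12\Delta y\,\Delta(\x\x^\top)$. Its mean on client $s$ is $\bar\HH_s=\mathrm{Cov}_{\cD_s}(y,\x\x^\top)$. Near the origin, the first step moves each expert by a multiple of $\HH$ times its gate vector, apart from a term common to all experts. The second step moves each gate vector by a multiple of $\HH'$ times its expert. The server thus applies $\E_s\bar\HH_s^2$ to the gate, whereas two steps with averaging in between would apply $(\E_s\bar\HH_s)^2$. The difference is the client drift. The next statement holds for every client population.

\begin{proposition}\label{prop:power}
Let Assumption~\ref{as:data} hold. Let $\omega\ge1$ and $\G\succeq0$ with $\tr\G\le1$, and put
\[
\xi=\norm{\omega^{-1}\E_s\bar\HH_s^2-\G}_F+d^{-1},\qquad \nu=\frac{d^3}{\omega^2n},\qquad \kappa_0=\sigma(d^4\omega)^R,\qquad \bar\g=\frac1M\sum_j\g_j .
\]
If $\xi^2+\nu+d\nu^R\le c_RM^{-6}$ and $\sigma=(ndM)^{-C_R}$, then after $R$ rounds
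\begin{equation}\label{eq:gate}
\Pr\Big(\max_j\norm{\vv_j/\kappa_0-\G^R(\g_j-\bar\g)}\le M^{-2}\Big)\ge1-1/M .
\end{equation}
\end{proposition}

For shifted clients, the matrix can be identified.

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:data} with $\rho$-shifted clients, let $\ba=\E[y(\x-\bmu)\mid\bmu]$ and $\G=\E\,\ba\ba^\top$. Then $\tr\G\le1$ and $\|(\rho d)^{-1}\E_s\bar\HH_s^2-\G\|_F\le C/(\rho\sqrt d)$. In any orthonormal coordinates,
\begin{equation}\label{eq:influence}
\G_{ii}=(1-\rho)^2\sum_\alpha\alpha_i\,\rho^{|\alpha|-1}\,\hat y_\alpha^2 .
\end{equation}
\end{lemma}

Every Hermite degree contributes a nonnegative term to \eqref{eq:influence}, with a weight that does not depend on $d$. This is why the high degree of the sector teacher no longer costs a power of $d$. Taking $\omega=\rho d$, we obtain \eqref{eq:gate} for shifted clients whenever
\begin{equation}\label{eq:size}
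d\ge C_RM^6\rho^{-2},\qquad n\ge C_RM^6\rho^{-2}\,d^{1+1/R}.
\end{equation}
Appendix~\ref{app:power} proves both statements.

\section{Guarantees}\label{sec:results}

Throughout this section, the parameters of Algorithm~\ref{alg} depend only on the numerical quantities in the statement. They do not depend on $\cD$.

\textbf{Arbitrary labels.}
Our main theorem assumes no teacher.

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,1)$ and $R\ge1$. There is $C=C(\rho,R)$ such that the following holds. Let $m,k,K\ge1$ and $\eps\in(0,\frac12]$, and let $(\mathcal F,Q)$ be either
\[
\big(\cM_m,\ \exp((m/\eps)^C)\big)\qquad\text{or}\qquad\big(\cP_{k,K},\ (k/\eps)^{CK^2}\big).
\]
Suppose Assumption~\ref{as:data} holds, clients are $\rho$-shifted and $d\ge Q$. Then Algorithm~\ref{alg} with the soft gate, at most $Q$ experts and at most $Qd^{1+1/R}$ examples achieves
\[
\E\,\cL(\hat f)\le\inf_{f\in\mathcal F}\cL(f)+\eps .
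\]
\end{theorem}

Each example costs $O(Qd)$ arithmetic operations. For fixed $m$ and $\eps$, the exponent of $d$ can be made arbitrarily close to one, whereas the tolerance in Theorem~\ref{thm:lower} corresponds to $d^{m/10}$ examples. With arbitrary labels, a gap appears already for two experts: $\cM_2$ contains the ReLUs with unit-norm weights, whose agnostic SQ complexity is $d^{\mathrm{poly}(1/\eps)}$ \cite{dkz,ggk}.

\textbf{Expert specialization.}
When a teacher exists, hard routing suffices, and the student's choice of expert identifies the teacher's.

\begin{theorem}\label{thm:special}
Fix $\rho\in(0,1)$ and $R\ge1$. There is $C=C(\rho,R)$ such that the following holds for $\eps\in(0,\frac12]$ and $d\ge Q=\exp((m/\eps)^C)$. Suppose Assumption~\ref{as:data} holds, clients are $\rho$-shifted and $\E[y\mid\x]=f^\star(\x)$ with $f^\star\in\cM_m$. Then Algorithm~\ref{alg} with the top-1 gate, at most $Q$ experts and at most $Qd^{1+1/R}$ examples achieves $\E\|\hat f-f^\star\|^2\le\eps$.

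If also $\|\w_i^\star-\w_j^\star\|\ge\eps$ for all $i\ne j$, there is a map $\iota:[M]\to[m]$, depending on the teacher and the initialization, such that $\Pr\big(\iota(J(\x))\ne j^\star(\x)\big)\le\eps$. The probability is over training and a fresh $\x\sim\cN(\bm0,\I_d)$.
\end{theorem}

\textbf{An exponential gap.}
For sector teachers, the dependence on $m$ can be made polynomial. This also holds under Dirichlet skew, which \cite{farhat} use in their experiments, with the teacher's cells in the role of classes.

\begin{theorem}\label{thm:exp}
There is $c>0$ such that the following holds for every sector teacher with $4\le m\le d^c$. Suppose that either
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item clients are $\rho$-shifted with $\rho=\cos\frac1{2m}$, or
\item $\cD_s=\sum_jp_j\,\cD(\cdot\mid\mathcal C_j)$ with $\p\sim\mathrm{Dirichlet}(\beta,\dots,\beta)$ and $0<\beta\le m$.
\end{enumerate}
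Then Algorithm~\ref{alg} with $R=1$, the top-1 gate, at most $d$ experts and $O(d^5)$ examples achieves $\E\,\cL(\hat f)\le0.01$.
\end{theorem}

For $m=d^{\Omega(1)}$, Theorem~\ref{thm:lower} shows that an SQ learner on the same pooled law needs $\exp(d^{\Omega(1)})$ queries or tolerance $\exp(-d^{\Omega(1)})$. Appendix~\ref{app:main} proves Theorems~\ref{thm:main}--\ref{thm:exp}.

\textbf{Comparison with earlier guarantees.}
\begin{itemize}[leftmargin=*]
\item \emph{Learning with queries.} Diakonikolas et al.\ \cite{queries} agnostically learn Gaussian multi-index models with a fixed polynomial dependence on $d$, by querying labels at chosen points. The smoothed gradient outer product and the dimension reduction in our Lemma~\ref{lem:reduce} follow their approach. Theorem~\ref{thm:main} obtains a guarantee of this kind from passive data, by \texttt{FedAvg}, with a sample size nearly linear in $d$.
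\item \emph{Benefits of local steps.} Nichol et al.\ \cite{reptile} identified the second-order term created by consecutive steps. Collins et al.\ \cite{collins} showed that \texttt{FedAvg} recovers a shared linear representation when clients have different regression vectors, while distributed gradient descent does not. Our clients share one nonlinear target, and our comparison is with all SQ learners.
\item \emph{Correlated and shifted inputs.} Correlated examples make DNF formulas learnable \cite{bmos}. Randomly shifting the whole input law makes single-index models and juntas easy \cite{cmm}. Our pooled law is unshifted, and our labels are arbitrary.
\item \emph{Reusing examples.} Repeated steps on one batch also create nonlinear functions of labels \cite{dandi}. These are single-example statistics, for which SQ barriers remain \cite{dplb}.
\item \emph{MoE training.} The guarantees in \cite{chen,kawata,candocia,makkuva,liao} use far fewer experts than ours, but require structured teachers. Salehi et al.\ \cite{salehi} study clients that mix latent tasks in different proportions, so their heterogeneity is tied to the experts.
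\end{itemize}

\section{Broader impacts and limitations}

\textbf{Broader impacts.}
This work is theoretical. It suggests that discarding client identities, or suppressing drift, can remove useful information early in training.

\textbf{Limitations.}
\begin{itemize}[leftmargin=*]
\item \textit{Constants:} In Theorems~\ref{thm:main} and~\ref{thm:special}, the number of experts and the required dimension for $\cM_m$ are exponential in $\mathrm{poly}(m/\eps)$. These are not practical prescriptions.
\item \textit{Procedure:} We use a tiny initialization, very unequal step sizes, a free intercept and new clients in every round. Each client receives all experts. We do not analyze \texttt{DDOME} itself.
\item \textit{Data:} The general guarantees need isotropic Gaussian shifts. Dirichlet skew is treated only for sector teachers.
\item \textit{Baseline:} The lower bound concerns SQ access to the pooled law. A central learner that groups examples by client can simulate our procedure. Sector teachers repeat experts, so the separation concerns prediction and not partition recovery.
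\end{itemize}

\section{Conclusions}

For Gaussian inputs, random isotropic differences between clients allow two local joint steps to find the directions that a router needs. With enough experts, the trained model competes with every top-1 MoE of a given size at a sample cost nearly linear in the dimension, beyond what statistical queries on the pooled law allow. This gives a rigorous instance of the principle proposed in \cite{farhat}. Reducing the number of experts and going beyond Gaussian clients are the natural next steps.

\appendix

\section{Missing Proof from Section~\ref{sec:theory}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tau=d^{-m/20}$. The label is $y=\frac12x_d\,s_{\Th}(\x)$, where $s_{\Th}=\mathrm{sign}\cos(m\varphi/2)$ and $\varphi$ is the polar angle of $\Th^\top\x$. The angular frequencies of $s_{\Th}$ are odd multiples of $m/2$, while a bivariate polynomial of degree below $m/2$ has only smaller frequencies. Hence $s_{\Th}$ has no Hermite terms of degree below $m/2$. If $\mathbf T_l$ is its degree-$l$ Hermite tensor in the plane, then
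\[
|\langle s_{\Th},s_{\Th'}\rangle|=\Big|\sum_{l\ge m/2}\langle\mathbf T_l,(\Th^\top\Th')^{\otimes l}\mathbf T_l\rangle\Big|\le\|\Th^\top\Th'\|^{m/2}.
\]
Two independent uniform frames have $\|\Th^\top\Th'\|>d^{-1/4}$ with probability at most $e^{-c\sqrt d}$. A union bound gives a set $\mathcal T$ of $e^{c\sqrt d}$ frames with all pairwise norms at most $d^{-1/4}$. Each of the families $\{s_{\Th}\}$ and $\{x_ds_{\Th}\}$, indexed by $\mathcal T$, then consists of unit vectors with correlations at most $d^{-m/8}\le\tau^2/2$.

Let $\norm\psi\le1$. If $N$ members of one family have inner product at least $\tau$ with $\psi$, Cauchy--Schwarz applied to their sum gives $N^2\tau^2\le N+N^2\tau^2/2$. So at most $4/\tau^2$ members have inner product at least $\tau$ in absolute value.

A bounded query can be written as $\phi_0(\x)+s_{\Th}(\x)\phi_1(\x)$, where $\phi_{0},\phi_1=\frac12\big(\phi(\x,x_d/2)\pm\phi(\x,-x_d/2)\big)$. The oracle answers $\E\phi_0$ to such a query, and $0$ to a query $y\psi(\x)$, whenever that answer is valid. Otherwise it answers truthfully. Fix the learner's random bits, run it on the default answers, and let $h$ be its output. For all but $4(\exp(d^{1/3})+1)/\tau^2=o(|\mathcal T|)$ frames, all these answers are valid and $|\langle x_ds_{\Th},h\rangle|\le\tau\norm h$. For those frames,
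\[
\cL(h)\ge\tfrac14-\tau\norm h+\norm h^2\ge\tfrac14(1-\tau^2)\ge\tfrac15 .
\]
Averaging over the random bits and over $\mathcal T$ gives the required teacher.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:system}}\label{app:power}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
\emph{Step 1: linearization.} We have
\[
\nabla_{\w_j}f=\pi_j\x,\qquad \nabla_{\vv_j}f=\pi_j\,\x\x^\top\Big(\w_j-\sum_l\pi_l\w_l\Big).
\]
The gate gradients sum to zero over $j$, so the mean gate vector stays $\sigma\bar\g$. Write $\vv_j=\sigma(\bar\g+\p_j)$ and $\w_j=\sigma\bar\q+\sigma^2\q_j$, with $\sum_j\p_j=\sum_j\q_j=\bm0$. Put $\eta=d^2$ and $e=\frac12(\Delta y-\Delta f)$. One local step is exactly
\begin{align*}
\bar\q&\leftarrow\bar\q+\eta e\,\Delta\x,\qquad
\q_j\leftarrow\q_j+\eta e\,\Delta\Big(\frac{M\pi_j-1}{\sigma}\,\x\Big),\\
\p_j&\leftarrow\p_j+\eta e\,\Delta\Big(M\pi_j\,\x\x^\top\Big(\q_j-\sum_l\pi_l\q_l\Big)\Big).
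\end{align*}
Suppose that $\eta$, the data and these variables have norm at most $b\ge2$, and that $\sigma b^2\le0.1$. Then
\[
M\pi_j=1+\sigma\p_j^\top\x+O(\sigma^2b^4),\qquad f=O(\sigma b^2),\qquad \Big\|\sum_l\pi_l\q_l\Big\|=O(\sigma b^3).
\]
The step therefore differs by at most $\sigma b^C$ from
\begin{equation}\label{eq:linear}
\bar\q\leftarrow\bar\q+\tfrac\eta2\Delta y\,\Delta\x,\qquad \p_j\pm\q_j\leftarrow(\I\pm\eta\HH)(\p_j\pm\q_j).
\end{equation}
By Markov's inequality, with probability at least $1-1/(2M)$, all $4nR$ examples and all $\g_j$ have norm at most $b_0=(ndM)^{C_R}\ge\eta$. On this event, each step of \eqref{eq:linear} enlarges norm bounds and errors by a factor at most $b_0^C$, and averaging does not enlarge them. Choose the exponent of $\sigma$ large compared with that of $b_0$. Induction over the $2R$ steps then shows that the true iterates have norm at most $b_0^{C_R}$ and stay within $\sigma b_0^{C_R}\le1$ of the iterates of \eqref{eq:linear}. Initially $\p_j=\g_j-\bar\g$ and $\q_j=\bm0$, so
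\begin{equation}\label{eq:product}
\norm{\vv_j/\sigma-\bar\g-\tfrac12\big(\A_R^+\cdots\A_1^++\A_R^-\cdots\A_1^-\big)(\g_j-\bar\g)}\le1 .
\end{equation}
Here $\A_t^\pm$ is the average of $(\I\pm\eta\HH')(\I\pm\eta\HH)$ over the clients of round $t$. These matrices are independent across rounds and independent of the $\g_j$.

\emph{Step 2: one round.} Fix a sign and write $\A_t^\pm/(\eta^2\omega)=\B+\N_t$ with $\E\N_t=\bm0$. The two minibatches are independent given the client, so
\[
\B=\omega^{-1}\big(\eta^{-2}\I\pm2\eta^{-1}\E\HH+\E_s\bar\HH_s^2\big).
\]
Since $\E\norm\HH_F\le Cd$, we get $\norm{\B-\G}_F\le C\xi$ and $\norm\B_F\le C$. For a unit vector $\uu$,
\[
\norm{\HH'}\le(|y_3|+|y_4|)(\norm{\x_3}^2+\norm{\x_4}^2),\qquad
\norm{\HH\uu}\le(|y_1|+|y_2|)\sum_{i=1}^2\norm{\x_i}|\x_i^\top\uu| .
\]
Each example has marginal law $\cD$. H\"older's inequality and Assumption~\ref{as:data} thus give
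\[
\E\|(\eta^{-1}\I\pm\HH')(\eta^{-1}\I\pm\HH)\uu\|^2\le Cd^3,
\]
and the same bound holds for the transpose. Averaging $n$ independent clients yields $\|\E\N_t^\top\N_t\|\le C\nu$ and $\|\E\N_t\N_t^\top\|\le C\nu$.

\emph{Step 3: the product.} Expand $(\B+\N_R)\cdots(\B+\N_1)$ into $2^R$ words. Multiplying a matrix on either side by an independent $\N_t$ multiplies its expected squared Frobenius norm by at most $C\nu$. For $\B$ the factor is at most $C$. Building a word that contains both kinds of factor outward from one $\B$ bounds its expected squared norm by $C_R\nu$. Building the word with no $\B$ from $\I$ bounds it by $d(C\nu)^R$. Finally, $\|\B^R-\G^R\|_F\le C_R\xi$. Hence
\[
\E\norm{(\eta^2\omega)^{-R}\A_R^\pm\cdots\A_1^\pm-\G^R}_F^2\le C_R\,\mathcal E,\qquad \mathcal E=\xi^2+\nu+d\nu^R .
\]
Divide \eqref{eq:product} by $(\eta^2\omega)^R\ge d^4$, and use $\E\norm{\bar\g}^2\le d$ and $\mathcal E\ge d^{-2}$. Restricted to the event of Step 1, the sum $\sum_j\|\vv_j/\kappa_0-\G^R(\g_j-\bar\g)\|^2$ has expectation at most $C_RM\mathcal E$. It exceeds $M^{-4}$ on that event with probability at most $C_RM^5\mathcal E\le1/(2M)$.
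\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $\x=\bmu+\bm\zeta$, and put $\mathbf D=\mathrm{Cov}(y,\bm\zeta\bm\zeta^\top\mid\bmu)$ and $Y=\E[y^2\mid\bmu]$. Then $\bar\HH_s=\bmu\ba^\top+\ba\bmu^\top+\mathbf D$ and $\E Y^4\le1$. Bessel's inequality in $\bm\zeta$ gives $\norm\ba^2\le Y$ and $\norm{\mathbf D}_F^2\le2Y$. In particular, $\tr\G\le1$. Next,
\[
(\bmu\ba^\top+\ba\bmu^\top)^2=\norm\bmu^2\ba\ba^\top+\bmu\bb^\top+\bb\bmu^\top,\qquad \bb=(\ba^\top\bmu)\ba+\tfrac12\norm\ba^2\bmu .
\]
The mean of the first term is within $\E\big[\,|\norm\bmu^2-\rho d|\,Y\big]\le C\sqrt d$ of $\rho d\,\G$ in Frobenius norm. Bessel's inequality in $\bmu$ gives $\|\E\bmu\bb^\top\|_F^2\le\E\norm\bb^2\le Cd$. The terms of $\bar\HH_s^2$ that contain $\mathbf D$ have expected Frobenius norm at most $C\,\E[Y(\norm\bmu+1)]\le C\sqrt d$. Dividing by $\rho d$ proves the bound.

Gaussian integration by parts and $\E[h_\alpha(\x)\mid\bmu]=\rho^{|\alpha|/2}h_\alpha(\bmu/\sqrt\rho)$ give
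\[
a_i=(1-\rho)\sum_{\alpha:\,\alpha_i\ge1}\hat y_\alpha\sqrt{\alpha_i}\,\rho^{(|\alpha|-1)/2}\,h_{\alpha-\e_i}(\bmu/\sqrt\rho).
\]
Parseval's identity now gives \eqref{eq:influence}.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:results}}\label{app:main}

For a threshold $\lambda\in(0,\frac13]$, let $U$ be the span of the eigenvectors of $\G$ with eigenvalue at least $\lambda$. Then $\dim U\le1/\lambda$.

\subsection{Reduction to the Leading Eigenspace}

For a subspace $V$, let $y_V$ be the $L^2$ projection of $y$ onto the polynomials of degree at most $K$ in $\PP_V\x$.

\begin{lemma}\label{lem:reduce}
Let $\G$ be as in Lemma~\ref{lem:drift}, let $\eps\le\frac12$ and let $\lambda=\eps^2(1-\rho)^2\rho^K/k$. Then $\norm{y_{U+F}-y_U}\le\eps$ for every subspace $F$ of dimension at most $k$.
\end{lemma}
\begin{proof}
Extend an orthonormal basis of $U$ to one of $U+F$, and then to one of $\R^d$. The first extension adds at most $k$ coordinates $i$, each with $\G_{ii}\le\lambda$. Every Hermite term of $y_{U+F}-y_U$ has $|\alpha|\le K$ and $\alpha_i\ge1$ for one of them. By \eqref{eq:influence}, $(1-\rho)^2\rho^K\norm{y_{U+F}-y_U}^2\le k\lambda$.
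\end{proof}

For $\vartheta\in(0,1]$, put $\tilde\x=\x\cos\vartheta+\z\sin\vartheta$ with an independent standard Gaussian $\z$, and let $S_\vartheta h(\x)=\E[h(\tilde\x)\mid\x]$. If $|h|\le b$, integration by parts shows that $S_\vartheta h$ is $(b/\vartheta)$-Lipschitz. Along any unit direction, the midpoint and half-difference of $\x,\tilde\x$ are independent Gaussians with standard deviations $\cos\frac\vartheta2$ and $\sin\frac\vartheta2$. So a fixed affine hyperplane separates $\x$ from $\tilde\x$ with probability at most $\frac2\pi\tan\frac\vartheta2\le\vartheta$. In particular,
\begin{equation}\label{eq:noise}
\Pr\big(j^\star(\tilde\x)\ne j^\star(\x)\big)\le m^2\vartheta .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $f^\star\in\cM_m$ and $\eps\le\frac12$, and let $F$ be the span of its router and expert vectors. Put $L=(m/\eps)^C$ and $K=\lceil L^2/\eps^2\rceil$. There is an $L$-Lipschitz function $f$ of $\PP_F\x$ with $|f|\le L$ and $\norm{f-f^\star}\le\eps$. The Hermite part of $f^\star$ above degree $K$ has norm at most $2\eps$.
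\end{lemma}
\begin{proof}
Since $\E(f^\star)^4\le3m$, clipping $f^\star$ at $b=2\sqrt{3m}/\eps$ gives $h$ with $\norm{h-f^\star}\le\eps/2$. By Jensen's inequality and \eqref{eq:noise}, $\norm{S_\vartheta h-h}^2\le m\vartheta^2+4b^2m^2\vartheta$. This is at most $\eps^2/4$ for $\vartheta=c\eps^4/m^3$. Take $f=S_\vartheta h$. The last claim follows from $\sum_\alpha|\alpha|\langle f,h_\alpha\rangle^2=\E\norm{\nabla f}^2\le L^2$.
\end{proof}

\subsection{Analysis of the Trained Router Weights}

We first check that it is enough to exhibit good experts in the ball $\mathcal B$.

\begin{lemma}\label{lem:sgd}
For any frozen gate, expert fitting gives $\E\,\cL(\hat f)\le\inf_{\mathcal B}\cL+C/M$.
\end{lemma}
\begin{proof}
We use the standard bound for convex objectives \cite{njls}. Averaged projected SGD with $N$ steps of size $\gamma$, initial distance $D$ to a minimizer and gradient second moment at most $V$ has expected excess loss at most $D^2/(2\gamma N)+\gamma V/2$. Here $D\le M$. The squared gradient norm is at most $4(f-y)^2(\norm\x^2+1)$, and $f^2\le\sum_j(\w_j^\top\x+c_j)^2$. Hence $V\le CM^2d$ on $\mathcal B$. Substitute $\gamma=1/(M^3d)$ and $N=M^6d$.
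\end{proof}

\begin{lemma}[Soft gate]\label{lem:soft}
Let $P$ be a polynomial of degree at most $K$ in $\PP_U\x$ with $\norm P\le1$, and let $\eps\le\frac12$. Suppose \eqref{eq:gate} holds, $\kappa=12\kappa_0$ and $M\ge(K/\lambda)^{C_RK}\eps^{-3}$. With probability at least $1-C\eps$, some experts in $\mathcal B$ give a soft MoE within $C\eps$ of $P$ in $L^2$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $\G$ and put $\mathbf t=\G^R\x/12$. Each coordinate of $\x$ in $U$ is the corresponding coordinate of $\mathbf t$ times a factor of at most $12\lambda^{-R}$. The polynomial $P$ has at most $(1+1/\lambda)^K$ Hermite terms, and the monomial coefficients of each $h_\alpha$ have absolute sum at most $K^K$. Hence
\[
P(\x)=c_0+\sum_{|\alpha|<K}\mathbf t^\alpha\,\bb_\alpha^\top\x,\qquad |c_0|+\sum_\alpha\norm{\bb_\alpha}\le(K/\lambda)^{C_RK}.
\]
Give expert $j$ the intercept $c_0$ and the slope $\w_j=\sum_\alpha\sqrt{\alpha!}\,h_\alpha(\g_j)\,\bb_\alpha$. By Gaussian hypercontractivity, the $L^8$ norms of $\norm{\w_j}$, $\w_j^\top\x$, $c_0$ and $P$ are all at most some $b\le(K/\lambda)^{C_RK}$. We take $M\ge b^2/\eps^3$, with $b\ge1$.

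Let $f_0$ be the MoE with these experts and logits $\g_j^\top\mathbf t$. Then
\[
f_0(\x)-P(\x)=\frac{M^{-1}\sum_jY_j}{M^{-1}\sum_je^{\g_j^\top\mathbf t}},\qquad Y_j=e^{\g_j^\top\mathbf t}\big(\w_j^\top\x+c_0-P(\x)\big).
\]
The identity $\E_\g[e^{\g^\top\mathbf t}\sqrt{\alpha!}\,h_\alpha(\g)]=\mathbf t^\alpha\,\E_\g e^{\g^\top\mathbf t}$ shows that the $Y_j$ are i.i.d.\ and centered given $\x$. Since $\tr\G^{2R}\le1$,
\[
\E e^{8\g_j^\top\mathbf t}=\E e^{32\norm{\mathbf t}^2}\le(1-\tfrac{64}{144})^{-1/2}\le2 .
\]
Thus the numerator has fourth moment at most $3\E Y_1^4/M^2\le Cb^4/M^2$. The denominator is at least $e^{\bar\g^\top\mathbf t}$ by Jensen's inequality, and $\E e^{-4\bar\g^\top\mathbf t}\le2$. Cauchy--Schwarz gives $\E\norm{f_0-P}^2\le Cb^2/M\le C\eps^3$. Also $\E\sum_j(\norm{\w_j}^2+c_0^2)\le2Mb^2$. By Markov's inequality, with probability at least $1-C\eps$, the experts lie in $\mathcal B$ and $\norm{f_0-P}\le\eps$.

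On the event in \eqref{eq:gate}, the actual logits equal $\g_j^\top\mathbf t$ up to a common shift and errors $\mathbf r_j^\top\x$ with $\norm{\mathbf r_j}\le M^{-2}$. These errors change $\bm\pi$ by at most $2\max_j|\mathbf r_j^\top\x|$ in $\ell_1$. They therefore change the MoE in $L^2$ by at most
\[
2\,\big\|\max_j|\mathbf r_j^\top\x|\big\|_{L^4}\,\big\|\max_j|\w_j^\top\x|\big\|_{L^4}\le CM^{-3/2}\cdot M\le C\eps .\qedhere
\]
\end{proof}

\begin{lemma}[Top-1 gate]\label{lem:hard}
Let $\G$ have rank at most $r\ge1$, let $\delta\in(0,\frac13]$, and put $\uu_j=(\G/\lambda)^R\g_j$. Suppose \eqref{eq:gate} holds, $\kappa=\lambda^R\kappa_0$, and either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\log M\ge(r\log(1/\lambda)/\delta)^{C_R}$, or
\item $\G$ has no eigenvalue in $(0,\lambda)$ and $M\ge(r/(\lambda\delta))^{C_Rr}$.
\end{enumerate}
Then $\Pr\big(\|\PP_U(\x-\uu_{J(\x)})\|>\delta\big)\le C\delta$, over training and a fresh $\x$.
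\end{lemma}
\begin{proof}
Put $\Gamma=\lambda^{-R}$ and $\psi(\uu)=\uu^\top\x-\norm\uu^2/2$, so that $J(\x)$ maximizes $\psi(\vv_j/\kappa)$. Since $\E\|\G^R\bar\g\|^2\le1/M$, we have $\max_j\norm{\vv_j/\kappa-\uu_j}\le2\Gamma/\sqrt{M\delta}$ with probability at least $1-2\delta$. Gaussian tail bounds for $\norm{\uu_j}$ and for $(\vv_j/\kappa-\uu_j)^\top\x$ then give, with probability at least $1-C\delta$,
\[
\max_j|\psi(\vv_j/\kappa)-\psi(\uu_j)|\le C\Gamma^2\sqrt{\log(M/\delta)/(M\delta)}\le\delta^2/16 .
\]
In that case $\psi(\uu_{J(\x)})\ge\max_j\psi(\uu_j)-\delta^2/8$.

With probability at least $1-\delta$, the projection of $\x$ on the range of $\G$ has norm at most $r_0=\sqrt r+\sqrt{2\log(1/\delta)}$. Fix such an $\x$ and decompose
\[
\psi(\uu_j)=\tfrac12\norm{\PP_U\x}^2-\tfrac12D_j^2+Z_j,\qquad D_j=\norm{\PP_U(\x-\uu_j)},\qquad Z_j=\psi(\PP_{U^\perp}\uu_j).
\]
All the $D_j$ and $Z_j$ are independent. It suffices to find $z_0$ such that, with probability at least $1-2\delta$,
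\begin{equation}\label{eq:race}
\text{some $j$ has $D_j\le\delta/2$ and $Z_j\ge z_0$,\quad and every $j$ has $Z_j\le z_0+\delta^2/4$.}
\end{equation}
Indeed, every index with $D_j>\delta$ then scores more than $\delta^2/8$ below the maximum.

The covariance of $\PP_U\uu_j$ on $U$ has eigenvalues in $[1,\Gamma^2]$. Integrating its density over a cube of side $\delta/\sqrt r$ centered at $\PP_U\x$ gives
\[
\Pr(D_j\le\delta/2)\ge p:=\Big(\frac{\delta}{3\Gamma\sqrt r}\Big)^re^{-(r_0+1)^2/2}\ge\Big(\frac{\lambda\delta}{r}\Big)^{C_Rr}.
\]
If $\G$ vanishes on $U^\perp$, as it does in case (ii), then all $Z_j=0$. Take $z_0=0$, and \eqref{eq:race} follows from $pM\ge1/\delta$.

Otherwise we are in case (i), and $Z_j$ has a continuous law. Since $\psi$ is concave, the set $\{(\uu,z):\psi(\uu)\ge z\}$ is convex. Marginals of log-concave functions are log-concave \cite{prekopa}, so $T(z)=\Pr(Z_j\ge z)$ is log-concave. The variances of $\uu_j$ on $U^\perp$ are at most one. Hence $Z_j\le r_0^2/2$ and $\E|Z_j|\le r_0+r/2$, and a median $z_1$ of $Z_j$ is at least $-3r_0^2$.

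Put $A=\log(pM\delta)>1$ and choose $z_0$ with $T(z_0)=e^{-A}$. Then $0<z_0-z_1\le4r_0^2$. The first part of \eqref{eq:race} fails with probability at most $(1-pe^{-A})^M\le e^{-1/\delta}\le\delta$. By convexity, the slope of $-\log T$ beyond $z_0$ is at least $(A-1)/(4r_0^2)$. So the second part fails with probability at most
\[
M\,T(z_0+\delta^2/4)\le\frac1{p\delta}\exp\Big(-\frac{(A-1)\delta^2}{16r_0^2}\Big),
\]
which is at most $\delta$ by (i).
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\mathcal F=\cP_{k,K}$, and choose $\lambda$ as in Lemma~\ref{lem:reduce}. If $f\in\mathcal F$ depends on a subspace $F$ of dimension at most $k$, orthogonality gives
\[
\cL(y_U)=\cL(y_{U+F})+\norm{y_{U+F}-y_U}^2\le\cL(f)+\eps^2 .
\]
Also $\norm{y_U}\le1$ and $\cL(y_U)\le1$. Take the least $M$ allowed by Lemma~\ref{lem:soft} and the least $n$ allowed by \eqref{eq:size}. That lemma, with $P=y_U$, shows that $\inf_{\mathcal B}\cL\le\cL(y_U)+C\eps$ with probability at least $1-C\eps$. On the remaining event, $\inf_{\mathcal B}\cL\le\cL(0)\le1$. Lemma~\ref{lem:sgd} gives $\E\,\cL(\hat f)\le\inf_{\mathcal F}\cL+C\eps$.

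We have $M\le(k/\eps)^{C(\rho,R)K^2}$, and the algorithm uses $4nR+M^6d$ examples. Rescaling $\eps$ and enlarging $C(\rho,R)$ gives the stated bounds and the condition on $d$ in \eqref{eq:size}.

For $\mathcal F=\cM_m$, it suffices to compete with those $f^\star$ for which $\cL(f^\star)\le1$, because $0\in\cM_m$. By Lemma~\ref{lem:smooth}, each is within $2\eps$ of $\cP_{2m,K}$, where $K\le(m/\eps)^C$. Replacing it by its approximant increases the loss by at most $C\eps$. Now apply the first case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
For a small absolute $c$, put $\vartheta=c\eps/m^2$ and $\eps_0=c\eps^2\vartheta$. Take $F,L,K,f$ from Lemma~\ref{lem:smooth} and $\lambda$ from Lemma~\ref{lem:reduce}, both at accuracy $\eps_0$ and with $k=2m$. By \eqref{eq:influence}, $\G$ vanishes on $F^\perp$, so its rank is at most $2m$. Apply Lemma~\ref{lem:hard}(i) with $\delta=\eps_0^2/L^2$ and the least admissible $M$, and choose $n$ by \eqref{eq:size}. Then $\log M\le(m/\eps)^{C(\rho,R)}$, which gives the resource bounds.

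\emph{Prediction.} Here $y_{U+F}$ is the part of $f^\star$ of degree at most $K$, so
\begin{equation}\label{eq:near}
\norm{f^\star-y_U}\le3\eps_0 .
\end{equation}
The function $\bar f=\E[f\mid\PP_U\x]$ is $L$-Lipschitz and bounded by $L$, and $\|\bar f-f^\star\|\le4\eps_0$. Give expert $j$ slope $\bm0$ and intercept $\bar f(\uu_j)$. These experts lie in $\mathcal B$ because $M\ge L^2$. By Lemma~\ref{lem:hard},
\begin{equation}\label{eq:table}
\E\big(\bar f(\uu_{J(\x)})-\bar f(\x)\big)^2\le L^2\delta^2+CL^2\delta\le C\eps_0^2 .
\end{equation}
Since $\cL(h)=\cL(f^\star)+\norm{h-f^\star}^2$, Lemma~\ref{lem:sgd} gives $\E\|\hat f-f^\star\|^2\le C\eps_0^2+C/M\le\eps$.

\emph{The teacher's cell is nearly determined by $\PP_U\x$.} Let $\x,\x'$ be standard Gaussians that agree on $U$ and are independent on $U^\perp$. Put $i=j^\star(\x)$ and $i'=j^\star(\x')$. Form $\tilde\x,\tilde\x'$ using the same $\z$, so that they also agree on $U$. By \eqref{eq:near},
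\[
\Xi=f^\star(\tilde\x)-f^\star(\tilde\x')-\cos\vartheta\,\big(f^\star(\x)-f^\star(\x')\big)
\]
has $\norm\Xi\le12\eps_0$. By \eqref{eq:noise}, outside an event of probability $2m^2\vartheta$, neither point changes cell, and $\Xi$ equals
\[
\sin\vartheta\,(\w_i^\star-\w_{i'}^\star)^\top\z+(1-\cos\vartheta)(c_i^\star-c_{i'}^\star).
\]
Given $\x,\x'$ with $i\ne i'$, this expression is Gaussian with standard deviation at least $\eps\sin\vartheta$. Its absolute value exceeds $\frac12\eps\sin\vartheta$ with probability at least $\frac12$. Markov's inequality for $\Xi^2$ therefore gives
\[
\Pr(i\ne i')\le4m^2\vartheta+2\Big(\frac{24\eps_0}{\eps\sin\vartheta}\Big)^2\le Cc\,\eps .
\]

\emph{Decoding.} Let $\q=\E[\e_{j^\star(\x)}\mid\PP_U\x]$, so that $\E\|\e_{j^\star(\x)}-\q\|^2=\Pr(i\ne i')$. Conditioning on $\PP_U\x$ commutes with $S_\vartheta$, so \eqref{eq:noise} gives $\E\norm{S_\vartheta\q-\q}^2\le2m^2\vartheta$. Thus $\|S_\vartheta\q(\x)-\e_{j^\star(\x)}\|<\frac14$ with probability at least $1-Cc\,\eps$. Let $\iota(j)$ be the index of a largest coordinate of $S_\vartheta\q(\uu_j)$. Each coordinate of $S_\vartheta\q$ is a $(1/\vartheta)$-Lipschitz function of $\PP_U\x$, and $\delta\le\vartheta/4$. By Lemma~\ref{lem:hard}, $\iota(J(\x))=j^\star(\x)$ except with probability $Cc\,\eps+C\delta\le\eps$.
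\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $F=\mathrm{span}(\bm\theta_1,\bm\theta_2,\e_d)$. We first find in each case a matrix $\G$ with range $F$ and nonzero eigenvalues at least $\lambda=cm^{-4}$.

(a) Take $\G$ from Lemma~\ref{lem:drift} and $\omega=\rho d$. By \eqref{eq:influence}, $\G$ vanishes on $F^\perp$. Rotating the hidden plane by $2\pi/m$ negates $y$ and hence preserves $\G$. So $\G=\lambda_1\Th\Th^\top+\lambda_2\e_d\e_d^\top$. Every Hermite term of $y$ has degree one in $x_d$ and degree at least two in the plane. By \eqref{eq:influence}, with $\vartheta=\frac1{2m}$,
\[
\min(\lambda_1,\lambda_2)\ge(1-\rho)^2\sum_\alpha\rho^{|\alpha|-1}\hat y_\alpha^2=\tfrac14(1-\rho)^2\,\E[s_{\Th}(\x)s_{\Th}(\tilde\x)]\ge\tfrac18(1-\rho)^2 .
\]
The last step holds because the cell boundaries lie in $m/2$ hyperplanes, so the sign changes with probability at most $m\vartheta/2=\frac14$.

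(b) Each cell has mass $1/m$, so the pooled law is $\cD$. We have $\E[y\mid\mathcal C_j]=0$ and $\E[\x\mid\mathcal C_j]=\gamma\vv_j^\star$, where $\gamma=\sqrt{\pi/2}\,\frac{\sin(\pi/m)}{\pi/m}\in[1,\sqrt2]$. Therefore
\[
\bar\HH_s=\bb\e_d^\top+\e_d\bb^\top,\qquad \bb=\tfrac\gamma2\sum_j(-1)^jp_j\vv_j^\star .
\]
Now $\sum_j(-1)^j\vv_j^\star=\bm0$, $\sum_j\vv_j^\star\vv_j^{\star\top}=\frac m2\Th\Th^\top$ and $\mathrm{Cov}(\p)=\frac1{m\beta+1}\big(\frac1m\I-\frac1{m^2}\bm1\bm1^\top\big)$. Hence
\[
\E_s\bar\HH_s^2=\frac{\gamma^2}{8(m\beta+1)}\big(\Th\Th^\top+2\e_d\e_d^\top\big).
\]
This matrix has trace at most one. Take it as $\G$, with $\omega=1$.

In both cases, $R=1$ and $n=d^5$ give $\xi^2+\nu+d\nu\le C/d$. Let $\eps_0$ be a small absolute constant, take $L$ and $f$ from Lemma~\ref{lem:smooth} at accuracy $\eps_0$, and put $\delta=\eps_0^2/L^2$. The size condition of Lemma~\ref{lem:hard}(ii) holds with $r=3$ and $M=m^C$. If $c$ is small enough and $m\le d^c$, then $d\ge CM^6$, so Proposition~\ref{prop:power} gives \eqref{eq:gate}. Since $U=F$, the bound \eqref{eq:table} applies with $\bar f=f$. Lemma~\ref{lem:sgd} then gives $\E\,\cL(\hat f)\le C\eps_0^2+C/M\le0.01$. The number of examples is $4d^5+M^6d=O(d^5)$.
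\end{proof}

\end{document}
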